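# PARTIALLY FUNCTIONAL LINEAR QUANTILE REGRESSION WITH REPLICATES AND MEASUREMENT ERRORS OF UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine minimax rates for quantile regression on an error-prone curve without assuming Gaussian errors. We require three or more replicates of the curve, with independent, identically distributed, centered additive errors. The error law is unknown and may be asymmetric, and its characteristic function may have zeros. Suppose that the covariate eigenvalues decay as $j^{-\alpha}$, the slope coefficients are $O(j^{-\beta})$ with $\beta>\alpha/2+1$, and the regression error density is $s$-Hölder near the quantile of interest. Put $\nu=(2\beta-1)/(2\beta+\alpha-1)$. Under moment and design conditions, and for a fixed number of replicates, the minimax squared $L_2$ risk over all error laws with tails $\exp(-c|x|^q)$ has order $(\log n)^{-2(s+1)\nu(1-1/q)}$ for $q>1$, and $(\log\log n)^{-2(s+1)\nu}$ for $q=1$. One corrected loss estimator attains these rates, using bounds on the coefficients but neither $s$ nor $q$. For a Lipschitz density, the rate over all sub-Gaussian laws is the fourth power of the bound of Zhang et al. (2023) for Gaussian errors. We also find the minimax rate when the error has independent Laplace scores in the covariate eigenbasis, with polynomially decaying variances of order at most $j^{-\alpha}$.

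**Key words and phrases:** Bispectrum, corrected loss, functional measurement error, minimax rate, quantile regression, repeated measurements.

## 1. Introduction

A wearable device records a noisy version of a person's activity curve, usually on several days. When an outcome such as body mass index is regressed on the true curve, these repeated recordings are the main source of information about the noise. There is little reason to expect the noise to be Gaussian, or even symmetric. It is therefore important to know how much of the theory depends on its distribution.

Without measurement error, Kato (2012) obtained optimal rates for functional linear quantile regression, under conditions modeled on Hall and Horowitz (2007). Mismeasured scalar covariates were treated by He and Liang (2000), Wei and Carroll (2009), and Firpo, Galvao and Song (2017). Wang, Stefanski and Zhu (2012) introduced a corrected quantile loss for normal and Laplace errors. For normal errors, Li, Ma and Wang (2026) report a root-$n$ consistent estimator under their regularity conditions. Recent correction methods for functional covariates include those of Chen et al. (2024) and Qin et al. (2026).

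The closest work is that of Zhang et al. (2023), who extended the corrected loss to a curve observed with Gaussian error. With the best tuning, their Theorem 1 bounds the squared $L_2$ error of the slope by $O_p\{(\log n)^{-\nu/2}\}$. They give no lower bound, and they list non-Gaussian errors, and Laplace errors in particular, as open problems.

Logarithmic rates are familiar from Gaussian deconvolution (Fan (1991)). When the error law is unknown, replicates identify it through the lemma of Kotlarski (1967). The rates of Li and Vuong (1998), Delaigle, Hall and Meister (2008), and Comte and Kappus (2015) require an error characteristic function without zeros. Evdokimov and White (2012) allow zeros for identification, and Belomestny and Goldenshluger (2021) allow them when the error law is known. Capitao-Miniconi, Gassiat and Lehéricy (2024) estimate a density under unknown noise whose characteristic function may vanish, but they need a light-tailed signal. In our setting, the response and covariates have only a few moments.

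We construct a corrected loss that assumes no form for the error law, and prove three results about it. Theorem 1 bounds its risk for every centered error law with a finite second moment, given at least three replicates. Theorem 2 shows that the estimator is minimax rate optimal over classes defined only by the tails of the error. In particular, known Gaussian errors are as hard, in order, as arbitrary unknown sub-Gaussian errors. Theorem 3 gives the minimax rate for errors with independent Laplace-type scores whose variances decay at least as fast as those of the covariate. That rate is a power of $\log n$, although each score has a polynomially decaying characteristic function.

Section 2 sets out the model, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material, which follows Section 5.

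## 2. Background and Notation

Let $Y$ be a scalar response, $X$ a centered random element of $L_2[0,1]$, and $\mathbf Z\in\mathbb R^p$ an error-free covariate with $Z_1=1$. For one fixed $\tau\in(0,1)$, assume that

$$Q_{Y|X,\mathbf Z}(\tau)=\mathbf Z^T\boldsymbol\theta_0+\langle b_0,X\rangle,\qquad \langle b_0,X\rangle=\int_0^1b_0(t)X(t)\,dt. \tag{2.1}$$

We observe $n$ independent copies of $(Y,\mathbf Z,W^1,\dots,W^R)$, where

$$W^r=X+U^r,\qquad r=1,\dots,R. \tag{2.2}$$

The covariance operator $K_x$ of $X$ has eigenvalues $\kappa_1>\kappa_2>\cdots>0$ and an orthonormal eigenbasis $\{\phi_j\}$. A subscript $j$ denotes a coefficient in this basis, as in $X_j=\langle X,\phi_j\rangle$. The parameter space is

$$\Gamma=\{\gamma=(\boldsymbol\theta,b):\|\boldsymbol\theta\|\le B,\ b\in\mathcal B\},\qquad \mathcal B=\{b:|b_j|\le Bj^{-\beta}\text{ for all }j\}.$$

For any $\gamma$, the latent and observed residuals are

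$$e(\gamma)=Y-\mathbf Z^T\boldsymbol\theta-\langle b,X\rangle,\qquad D^r(\gamma)=Y-\mathbf Z^T\boldsymbol\theta-\langle b,W^r\rangle .$$

Write $\gamma_0=(\boldsymbol\theta_0,b_0)$ and $\varepsilon=e(\gamma_0)$. For a generic error $U$, define

$$\Phi_\gamma(t)=\mathrm E\exp\{\mathrm it\,e(\gamma)\},\qquad \chi_b(u)=\mathrm E\exp\{-\mathrm iu\langle b,U\rangle\}.$$

The sample mean is $\mathrm E_n$, and the check loss is $\rho_\tau(x)=(\tau-1/2)x+|x|/2$.

## 3. The Proposed Method

Fix an even, infinitely differentiable function $w:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Let $J$ be the kernel with $\int e^{\mathrm itx}J(x)dx=w(t)$, and put $J_T(x)=TJ(Tx)$. As in Fernandes, Guerre and Horta (2021), we smooth the check loss by convolution and set $L_T(\gamma)=\mathrm E(\rho_\tau*J_T)\{e(\gamma)\}$. Because $|x|/2=\pi^{-1}\int_0^\infty(1-\cos tx)t^{-2}dt$,

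$$L_T(\gamma)=c_T+(\tau-\tfrac12)\mathrm E\,e(\gamma)+\frac1\pi\int_0^\infty w(t/T)\,\frac{1-\operatorname{Re}\Phi_\gamma(t)}{t^2}\,dt, \tag{3.1}$$

where $c_T$ does not depend on $\gamma$. Correcting the loss thus amounts to estimating $\Phi_\gamma$ on $[0,T]$.

Let $R\ge3$ and $k=\lfloor R/2\rfloor$. When the errors are i.i.d. and independent of $(Y,X,\mathbf Z)$, we have

$$N_b(u,v):=\mathrm E\exp\{\mathrm iu(D^1-D^3)+\mathrm iv(D^2-D^3)\}=\chi_b(u)\chi_b(v)\overline{\chi_b(u+v)}, \tag{3.2}$$

$$M_\gamma(u,v):=\mathrm E\exp\Big\{\mathrm iu\sum_{r\le k}D^r+\mathrm iv\sum_{k<r\le2k}D^r\Big\}=\Phi_\gamma\{k(u+v)\}\,\{\chi_b(u)\chi_b(v)\}^k. \tag{3.3}$$

Both identities let us choose how to split a frequency into two parts. We use this freedom to avoid the zeros of $\chi_b$. The relevant measure of difficulty is then

$$a_b(u)=\max_{u/3\le v\le2u/3}|\chi_b(v)\chi_b(u-v)|,\qquad u\ge0 .$$

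The function $N_b$ is a bispectrum, and its recursive inversion is known as frequency marching (Bendory et al. (2018); Little et al. (2026)). Our recursion follows a binary tree selected by the data.

### 3.1. Implementation

Put $\eta=n^{-1/30}$. We have not optimized this exponent.

*Step 1: candidate parameters.* Let $\hat K_x=\mathrm E_n(W^1\otimes W^2+W^2\otimes W^1)/2$. Let $\hat\phi_1,\hat\phi_2,\dots$ be orthonormal eigenfunctions for its positive eigenvalues in decreasing order, with $\hat\phi_j=0$ once these are exhausted. Fix a finite $n^{-1}$-net of the compact set $\{(\boldsymbol\theta,c):\|\boldsymbol\theta\|\le B,\ |c_j|\le Bj^{-\beta}\}\subset\mathbb R^p\times\ell_2$. Let $\hat\Gamma$ be its image under $(\boldsymbol\theta,c)\mapsto(\boldsymbol\theta,\sum_jc_j\hat\phi_j)$, and let $\hat{\mathcal B}$ be the set of slopes in $\hat\Gamma$.

*Step 2: splits and cutoff.* Define $\hat N_b$ and $\hat M_\gamma$ by replacing $\mathrm E$ with $\mathrm E_n$. Since $N_b(v,0)=|\chi_b(v)|^2$, set

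$$\hat a_b(u)=\max_{u/3\le v\le2u/3}|\hat N_b(v,0)\hat N_b(u-v,0)|^{1/2}.$$

Let $u'$ be the smallest maximizer, and let $u''=u-u'$. Let $\hat T$ be the largest $T\le1/\eta$ such that $\hat a_b(u)^k\ge\eta$ for all $b\in\hat{\mathcal B}$ and $0\le u\le T/k$.

*Step 3: deconvolution.* Put $\hat\chi_b(u)=1$ for $0\le u\le\eta^5$. For larger $u$, define $\hat\chi_b$ recursively by the first formula below. Then define $\hat\Phi_\gamma$ on $(0,\infty)$ by the second:

$$\overline{\hat\chi_b(u)}=\frac{\hat N_b(u',u'')}{\hat\chi_b(u')\hat\chi_b(u'')},\qquad \hat\Phi_\gamma(ku)=\frac{\hat M_\gamma(u',u'')}{\{\hat\chi_b(u')\hat\chi_b(u'')\}^k}. \tag{3.4}$$

The recursion terminates because $u',u''\le2u/3$. A quotient with a zero denominator is set to zero, and $\hat\Phi_\gamma$ is projected onto the closed unit disc.

*Step 4: minimization.* The estimator $\hat\gamma=(\hat{\boldsymbol\theta},\hat b)$ minimizes over $\hat\Gamma$ the corrected loss

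$$\hat L(\gamma)=(\tau-\tfrac12)\mathrm E_nD^1(\gamma)+\frac1\pi\int_\eta^\infty w(t/\hat T)\,\frac{1-\operatorname{Re}\hat\Phi_\gamma(t)}{t^2}\,dt. \tag{3.5}$$

Apart from $\tau$, the only model constants used are $B$ and $\beta$.

## 4. Theoretical Properties

Fix $s\ge0$, $\alpha>1$, $\beta>\alpha/2+1$, $B>0$ and $C_0\ge1$, and let $\nu=(2\beta-1)/(2\beta+\alpha-1)$. The letters $c$ and $C$ denote positive constants that depend only on $w$ and on the quantities held fixed in a statement. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$. All statements are for $n$ larger than such a constant.

(A1) The errors $U^1,\dots,U^R$ are i.i.d. and independent of $(Y,X,\mathbf Z)$, with $\mathrm EU=0$ and $\mathrm E\|U\|^2\le C_0$.

(A2) For all $j$, we have $C_0^{-1}j^{-\alpha}\le\kappa_j\le C_0j^{-\alpha}$, $\kappa_j-\kappa_{j+1}\ge C_0^{-1}j^{-\alpha-1}$ and $\mathrm EX_j^4\le C_0\kappa_j^2$. Also, $\mathrm EY^2+\mathrm E\|\mathbf Z\|^4\le C_0$.

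(A3) For all $(\boldsymbol\theta,b)$, we have $\mathrm E(\mathbf Z^T\boldsymbol\theta+\langle b,X\rangle)^2\ge C_0^{-1}(\|\boldsymbol\theta\|^2+\sum_j\kappa_jb_j^2)$.

(A4) Model (2.1) holds with $\gamma_0\in\Gamma$.

(A5) Almost surely, the conditional distribution function $F$ of $\varepsilon$ given $(X,\mathbf Z)$ has a density $f$ on $[-1/C_0,1/C_0]$, with $C_0^{-1}\le f\le C_0$ there. If $s>0$, then $f$ has $l=\lceil s\rceil-1$ derivatives on this interval, bounded by $C_0$, and $|f^{(l)}(x)-f^{(l)}(y)|\le C_0|x-y|^{s-l}$ there.

Let $\mathcal P$ be the class of distributions satisfying (A1)–(A5). The conditions on $X$ and $b_0$ follow Zhang et al. (2023). To obtain uniform bounds, we add the fourth moment of $\mathbf Z$ and make the constants in (A5) uniform in the covariates. Their continuously differentiable density corresponds to $s=1$.

Define the population cutoff

$$T_n=\sup\{T\le1/\eta:\ a_b(u)^k\ge2\eta\ \text{ for all }b\in\mathcal B,\ 0\le u\le T/k\}.$$

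**Theorem 1.** *Under* (A1)–(A5)*, if $3\le R\le n^{1/30}$, then*

$$\mathrm E\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\le C\{T_n^{-2(s+1)}+n^{-1/30}\},\qquad \mathrm E\|\hat b-b_0\|^2\le C\{T_n^{-2(s+1)}+n^{-1/30}\}^{\nu}.$$

Next, we show that the tails of the error control $T_n$. For $0<q<\infty$, let $\mathcal P_q$ be the subclass of $\mathcal P$ in which

$$\mathrm E\exp\{|\langle v,U\rangle/C_0|^q\}\le2\quad\text{whenever }\|v\|\le1 .$$

Let $\mathcal P_\infty$ be the subclass in which $\|U\|\le C_0$. For $q\ge1$, put

$$T_{n,q}=\begin{cases}R^{1/q}(\log n)^{1-1/q},&R<\log n,\ 1<q\le\infty,\\ R\log(e\log n/R),&R<\log n,\ q=1,\\ (R\log n)^{1/2},&R\ge\log n.\end{cases}$$

For a class $\mathcal Q$, let $\mathcal M_b(\mathcal Q)=\inf_{\tilde b}\sup_{\mathcal Q}\mathrm E\|\tilde b-b_0\|^2$, where the infimum is over all estimators. Define $\mathcal M_\theta(\mathcal Q)$ in the same way. From now on, $C_0$ is a sufficiently large constant, so that the classes contain the examples used for the lower bounds.

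**Theorem 2.** *Suppose that either $q\in[1,\infty)$ is fixed and $3\le R\le n^{1/\{40(s+1)\}}$, or $q=\infty$ and $R\ge3$ is fixed. Then*

$$\mathcal M_\theta(\mathcal P_q)\asymp T_{n,q}^{-2(s+1)},\qquad \mathcal M_b(\mathcal P_q)\asymp T_{n,q}^{-2(s+1)\nu}.$$

*The estimator of Section 3.1 attains both rates. The lower bounds also hold for estimators that know the law of $U$.*

The following proposition covers the Gaussian setting of Zhang et al. (2023), where fewer replicates suffice.

**Proposition 1.** *Fix $R\ge1$, and consider the members of $\mathcal P$ with Gaussian $U$. If $R=1$, suppose that the covariance operator $K_u$ of $U$ is known. The minimax risks for $\boldsymbol\theta_0$ and $b_0$ have orders $(\log n)^{-(s+1)}$ and $(\log n)^{-(s+1)\nu}$. The lower bounds already hold for the known covariance $K_u=\sum_jj^{-\alpha_u}\phi_j\otimes\phi_j$, for any fixed $\alpha_u>1$.*

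**Remark 1.** The bound in Theorem 1 of Zhang et al. (2023) involves a bandwidth $h$ and a truncation level $m$. It tends to zero only if $h\ge c(\log n)^{-1/2}$, and it contains the terms $hm^\alpha+m^{1-2\beta}\ge ch^\nu$. Its best order is therefore $(\log n)^{-\nu/2}$. For fixed $R\ge3$ and $q=2$, Theorem 2 gives $(\log n)^{-2\nu}$ when $s=1$, and $(\log n)^{-\nu}$ even when $s=0$. These rates hold uniformly over unknown sub-Gaussian error laws. Proposition 1 also rules out a root-$n$ rate for $\boldsymbol\theta_0$ that is uniform over the Gaussian subclass. The asymptotic normality theorem of Zhang et al. (2023) uses two further assumptions, which we do not impose.

**Remark 2.** The range $q\ge1$ cannot be enlarged for fixed $R$. If $q<1$, two members of $\mathcal P_q$ with different slopes can generate the same distribution of the data.

We now turn to Laplace errors. Fix $\alpha_u\ge\alpha$, and let $\mathcal P^\zeta$ be the subclass of $\mathcal P$ in which

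$$U=\sum_jj^{-\alpha_u/2}\zeta_j\phi_j, \tag{4.1}$$

where the $\zeta_j$ are i.i.d. copies of a variable $\zeta$ satisfying the following condition.

(A6) The variable $\zeta$ has mean zero, variance one and finite Fisher information for location. For some $\mu>0$, $|\mathrm Ee^{\mathrm it\zeta}|\ge(1+t^2)^{-\mu}$ for all $t$.

Examples are the standardized Laplace law and standardized gamma laws with shape greater than two.

**Theorem 3.** *Under* (A6)*, for fixed $R\ge3$ and $\alpha_u\ge\alpha$,*

$$\mathcal M_\theta(\mathcal P^\zeta)\asymp(\log n)^{-(s+1)(2\beta+\alpha_u)},\qquad \mathcal M_b(\mathcal P^\zeta)\asymp(\log n)^{-(s+1)(2\beta+\alpha_u)\nu}.$$

*The estimator of Section 3.1 attains both rates.*

**Remark 3.** Another functional version of the Laplace law is a centered Gaussian process multiplied by the square root of one independent exponential variable. In that case $\chi_b(u)\ge(1+Cu^2)^{-1}$. For fixed $R\ge3$, Theorem 1 then gives a polynomial rate, whose exponent we do not claim is optimal. By Theorem 3, no polynomial rate is possible under (4.1). The dependence among the error scores therefore changes the type of the rate.

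**Remark 4.** All upper bounds remain valid if each observed curve $W^r$ is replaced by an approximation $\tilde W^r$ with $\mathrm E\|\tilde W^r-W^r\|^2\le C/n$. Under assumptions (A3) and (A6) of Zhang et al. (2023), piecewise constant interpolation of the sampled curve has this property.

## 5. Discussion

With three replicates, a sub-Gaussian tail condition can replace the Gaussian assumption at no cost in the minimax rate. Over the classes $\mathcal P_q$ with fixed $R$, lighter error tails give faster rates, and exponential tails mark the boundary of consistency.

Our results are theoretical. The estimator searches a large finite set, and its thresholds are chosen for the proofs, so a practical algorithm needs further work. We have not settled the case of two replicates with a general error law, adaptation to $(B,\beta)$, or the optimal rate under (4.1) when $\alpha_u<\alpha$.

## Supplementary Material

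### S1. Technical lemmas

Lemmas 1 and 2 are stated under the assumptions of Theorem 1. Note that $n^{-1/2}=\eta^{15}$ and $k\le1/\eta$.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C\eta$ on which the following hold.*

*(i) The Hausdorff distance between $\hat\Gamma$ and $\Gamma$ in $\mathbb R^p\times L_2$ is at most $C\eta^3$.*

*(ii) For all $\gamma\in\hat\Gamma$ and all $u,v\ge0$ with $k(u+v)\le1/\eta$,*

$$|\hat N_b-N_b|(u,v)\le\eta^{13},\qquad|\hat M_\gamma-M_\gamma|(u,v)\le\eta^{13},\qquad|\mathrm E_nD^1(\gamma)-\mathrm Ee(\gamma)|\le C\eta .$$

*Proof.* By (A2) and Minkowski's inequality, $\mathrm E\|X\|^4\le C$. Hence $\mathrm E(\|W^1\|^2\|W^2\|^2)\le C$. Since $\hat K_x$ is unbiased, $\mathrm E\|\hat K_x-K_x\|\le C\eta^{15}$ in the Hilbert–Schmidt norm. Thus $\|\hat K_x-K_x\|\le\eta^{14}$ with probability at least $1-C\eta$.

Let $d_j\ge cj^{-\alpha-1}$ be the distance from $\kappa_j$ to the other eigenvalues, and suppose first that $\eta^{14}<d_j/2$. By Weyl's inequality, the $j$th eigenvalue $\hat\kappa_j$ of $\hat K_x$ is positive and at least $d_j/2$ away from every $\kappa_i$ with $i\ne j$. Also, $\|(K_x-\hat\kappa_j)\hat\phi_j\|\le\eta^{14}$. The component of $\hat\phi_j$ orthogonal to $\phi_j$ therefore has norm at most $2\eta^{14}/d_j$. If $\eta^{14}\ge d_j/2$, we use $\|\hat\phi_j-\phi_j\|\le2$. Changing the sign of $\phi_j$ leaves $\mathcal B$ unchanged, so in both cases we may assume that

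$$\|\hat\phi_j-\phi_j\|\le\min(2,Cj^{\alpha+1}\eta^{14})\le Cj^{(\alpha+1)/4}\eta^{7/2}.$$

Since $\beta>\alpha/2+1$ and $\alpha>1$, the series $\sum_jj^{-\beta+(\alpha+1)/4}$ converges. This proves (i).

For (ii), let $V$ collect $Y,\mathbf Z,W^1,W^2,W^3$, $k^{-1}\sum_{r\le k}W^r$ and $k^{-1}\sum_{k<r\le2k}W^r$. It takes values in a product Hilbert space, and $\mathrm E\|V\|^2\le C$. The values of $\hat N_b$ and $\hat M_\gamma$ in (ii) have the form $\mathrm E_ne^{\mathrm i\langle h,V\rangle}$ with $\|h\|\le C/\eta$.

Let $\sigma_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) states that

$$\mathrm E\sup_h\Big|\sum_i\sigma_ig(\langle h,V_i\rangle)\Big|\le2\,\mathrm E\sup_h\Big|\sum_i\sigma_i\langle h,V_i\rangle\Big|$$

for every 1-Lipschitz $g$ with $g(0)=0$. Symmetrizing and taking $g=\sin$ and $g=\cos-1$ gives

$$\mathrm E\sup_{\|h\|\le C/\eta}|(\mathrm E_n-\mathrm E)e^{\mathrm i\langle h,V\rangle}|\le C\eta^{-1}n^{-1/2}=C\eta^{14}.$$

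Moreover, $\mathrm E\|(\mathrm E_n-\mathrm E)V\|\le C\eta^{15}$. Markov's inequality proves (ii). ∎

Under Remark 4, the Cauchy–Schwarz inequality shows that $\hat K_x$ and $\mathrm E_nV$ change by $O(\eta^{15})$ in expectation. The empirical characteristic function changes by at most $C\eta^{-1}\mathrm E_n\|\tilde V-V\|$, whose expectation is $O(\eta^{14})$. So Lemma 1, and everything derived from it, continues to hold.

**Lemma 2.** *On $\mathcal E$, we have $\hat T\ge T_n$, and $|\hat\Phi_\gamma(t)-\Phi_\gamma(t)|\le C\eta^4$ for all $\gamma\in\hat\Gamma$ and $0<t\le\hat T$.*

*Proof.* We use $|x^k-y^k|\le k|x-y|$ for $x,y\in[0,1]$. For $b\in\hat{\mathcal B}$ and $0\le v\le u\le1/(k\eta)$, Lemma 1 gives

$$\Big||\hat N_b(v,0)\hat N_b(u-v,0)|^{k/2}-|\chi_b(v)\chi_b(u-v)|^k\Big|\le k(2\eta^{13})^{1/2}\le\eta^5. \tag{S.1}$$

Choose $b^*\in\mathcal B$ with $\|b-b^*\|\le C\eta^3$. Then $|\chi_b(v)-\chi_{b^*}(v)|\le Cv\eta^3$, so $|a_b(u)^k-a_{b^*}(u)^k|\le Cku\eta^3\le C\eta^2$. For $u\le T_n/k$, it follows that $\hat a_b(u)^k\ge2\eta-C\eta^2\ge\eta$. Hence $\hat T\ge T_n$.

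By (S.1) and the definition of $\hat T$,

$$|\chi_b(u')\chi_b(u'')|^k\ge\eta/2,\qquad 0<u\le\hat T/k. \tag{S.2}$$

Fix such a $u$, let $x\in\{u',u''\}$, and consider the binary tree used to compute $\hat\chi_b(x)$. Every node $y$ is one part of a split covered by (S.2), so $|\chi_b(y)|\ge\eta/2$. At an internal node, (3.2) and (S.2) give $|N_b(y',y'')|\ge\eta^2/4$. Therefore

$$|\hat N_b(y',y'')/N_b(y',y'')-1|\le4\eta^{11}.$$

At a leaf, $\mathrm EU=0$ gives $|\chi_b(y)-1|\le Cy^2\le C\eta^5y$.

Put $\omega=\hat\chi_b/\chi_b$. By (3.2) and (3.4),

$$\overline{\omega(y)}=\frac{\hat N_b(y',y'')/N_b(y',y'')}{\omega(y')\omega(y'')}$$

at internal nodes, while $\omega(y)=1/\chi_b(y)$ at leaves. In particular, no denominator vanishes, and the logarithmic errors add along the tree.

The leaves sum to $x$. If $x$ is not itself a leaf, every leaf exceeds $\eta^5/3$. Hence there are at most $3x\eta^{-5}$ internal nodes, and $\omega(x)=e^z$ with

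$$|z|\le C(x\eta^{-5}\eta^{11}+x\eta^5)\le Cx\eta^5 .$$

Now let $t=ku$. Before the projection, (3.3) gives

$$\hat\Phi_\gamma(t)=\{\omega(u')\omega(u'')\}^{-k}\Big[\Phi_\gamma(t)+\frac{(\hat M_\gamma-M_\gamma)(u',u'')}{\{\chi_b(u')\chi_b(u'')\}^k}\Big].$$

The first factor is $1+O(t\eta^5)=1+O(\eta^4)$, and the fraction has modulus at most $2\eta^{12}$. Projection onto the unit disc cannot increase the error. ∎

**Lemma 3.** *Assume* (A2)–(A5)*. For $\gamma\in\Gamma$, put $d^2=d(\gamma)^2=\|\boldsymbol\theta-\boldsymbol\theta_0\|^2+\sum_j\kappa_j(b_j-b_{0j})^2$. Then $\|b-b_0\|^2\le Cd^{2\nu}$. There is also a constant $T_0$ such that*

$$L_T(\gamma)-L_T(\gamma_0)\ge cd^2-CT^{-2(s+1)}\qquad\text{for all }T\ge T_0 .$$

*Proof.* We may assume that $d>0$. Since $d\le C$, there is an integer $m\ge1$ with $m\asymp d^{-2/(2\beta+\alpha-1)}$. Splitting the sum at $m$ gives $\|b-b_0\|^2\le C(m^\alpha d^2+m^{1-2\beta})\le Cd^{2\nu}$.

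Let $\Delta=\varepsilon-e(\gamma)$. By (A2) and (A3), $\mathrm E\Delta^2\asymp d^2$. By Minkowski's inequality,

$$(\mathrm E\Delta^4)^{1/4}\le C\|\boldsymbol\theta-\boldsymbol\theta_0\|+C\sum_j\kappa_j^{1/2}|b_j-b_{0j}|\le C(m^{1/2}d+m^{1-\beta-\alpha/2})\le Cm^{1/2}d .$$

Because $2\beta+\alpha-1>2$, we have $m\le C/d$. Hence $\mathrm E\Delta^4\le C\,\mathrm E\Delta^2$. For a large constant $C_1$, it follows that

$$\mathrm E\{\Delta^2I(|\Delta|\le C_1)\}\ge\mathrm E\Delta^2-\mathrm E\Delta^4/C_1^2\ge cd^2 .$$

The function $G(x)=\mathrm E\{\rho_\tau(\varepsilon-x)\mid X,\mathbf Z\}$ is 1-Lipschitz, with $G'=F-\tau$ almost everywhere and $F(0)=\tau$. By (A5), $G(x)-G(0)\ge c\min(x^2,|x|)$. Therefore $\mathrm E\{G(\Delta)-G(0)\}\ge cd^2$.

Put $H=G*J_T-G$, so that $\sup|H|\le C/T$. For $|x|\le1/(2C_0)$, the Taylor polynomial of $F$ at $x$ of degree $\lceil s\rceil$ approximates $F(x+y)$ within $C|y|^{s+1}$. This holds for small $y$ by (A5), and for other $y$ because $F$ is bounded. The Schwartz kernel $J$ has integral one, and all its higher moments vanish. Hence $|H'(x)|\le CT^{-s-1}$ for such $x$. Combining the two bounds on $H$ gives

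$$|H(x)-H(0)|\le CT^{-s-1}|x|+CT^{-1}x^2\qquad\text{for all }x.$$

Since $L_T(\gamma)=\mathrm E\{G(\Delta)+H(\Delta)\}$, we obtain $L_T(\gamma)-L_T(\gamma_0)\ge cd^2-CT^{-s-1}d-CT^{-1}d^2$. The claim follows for large $T_0$. ∎

The next lemma converts a tail bound into a lower bound on $a_b$.

**Lemma 4.** *Let $V=-\langle b,U\rangle$ have mean zero, and suppose that $\mathrm Ee^{yV}<\infty$ for some $y>0$. Then, for all $u>0$,*

$$-\log a_b(u)\le\frac{6y}{u}\cosh\Big(\frac{2\pi u}{3y}\Big)\log\mathrm Ee^{yV}.$$

*Proof.* We use an inequality of Hirschman (1953); see also Grafakos (2014), Lemma 1.3.8. If $h$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic inside it, then

$$\log|h(1/2)|\le\frac12\int_{\mathbb R}\frac{\log|h(\mathrm ix)|+\log|h(1+\mathrm ix)|}{\cosh\pi x}\,dx .$$

Take $h(z)=\mathrm Ee^{yzV}$. Jensen's inequality gives $h(1/2)\ge1$. Also, $h(\mathrm ix)=\chi_b(yx)$, $|h(1+\mathrm ix)|\le\mathrm Ee^{yV}$ and $\int dx/\cosh\pi x=1$. Thus

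$$\int_{\mathbb R}\frac{-\log|\chi_b(v)|}{y\cosh(\pi v/y)}\,dv\le\log\mathrm Ee^{yV}.$$

The integrand is nonnegative, so we may restrict the integral to $[u/3,2u/3]$. Averaging over $v$ in the definition of $a_b$ gives $-\log a_b(u)\le(6/u)\int_{u/3}^{2u/3}\{-\log|\chi_b(v)|\}dv$, which completes the proof. ∎

For the lower bounds, fix a basis $\{\phi_j\}$ and take $\kappa_j=j^{-\alpha}$. Let $g_0$ be a real, even Schwartz function with compactly supported Fourier transform, scaled so that $g_0^2$ is a density with variance one. For odd $j$, let the variables $X_j/\kappa_j^{1/2}$ be independent with density $g_0^2$. The next proof uses a high-frequency perturbation, as is classical in deconvolution (Fan (1991)).

**Lemma 5.** *Let $U$ satisfy* (A1) *and have independent, possibly degenerate, scores $U_j$. Let $b^\circ\in\mathcal B$ be supported on odd indices, and put*

$$S=\langle b^\circ,X\rangle,\qquad\Lambda(t)=\mathrm E\big|\mathrm E(e^{\mathrm itS}\mid W_j^r:\ j\text{ odd},\ r\le R)\big|.$$

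*Suppose that $T\ge1$ and $\sup_{|t|\ge T}\Lambda(t)\le Cn^{-3}$. Over the members of $\mathcal P$ with this eigenbasis and error law, $\mathcal M_\theta\ge cT^{-2(s+1)}$ and $\mathcal M_b\ge cT^{-2(s+1)\nu}$.*

*Proof. Regression errors.* Let $F_0$ be the $t_5$ distribution function, shifted so that $F_0(0)=\tau$, and let $f_0$ be its density. Let $\Omega$ be a real Schwartz function with $\Omega(0)=1$ whose Fourier transform is supported in $\{1\le|t|\le2\}$. For a small constant $c_1$, define

$$F_{\pm1}(x)=F_0(x)\mp c_1T^{-s-1}\Omega(Tx).$$

Since $|\Omega'(Tx)|\le Cf_0(x)$ for $T\ge1$, these are distribution functions with densities between $f_0/2$ and $3f_0/2$. The $s$-Hölder norms of the densities are bounded uniformly in $T$. Because $F_{\pm1}(0)=\tau\mp c_1T^{-s-1}$, the $\tau$th quantiles have the form $\bar x\pm\delta$, with $\delta\asymp c_1T^{-s-1}$ and $|\bar x|\le\delta$.

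*Design.* Let $m=\lfloor T^{2(s+1)/(2\beta+\alpha-1)}\rfloor$, and let $\mathcal J$ be the set of the $m$ even integers in $(m,3m]$. Set $(X_j/\kappa_j^{1/2})_{j\in\mathcal J}=O\sigma$. Here $\sigma$ is a vector of independent random signs, and $O$ is an orthogonal matrix with first column $m^{-1/2}(1,\dots,1)^T$. Let the other even standardized scores and $Z_2,\dots,Z_p$ be further independent signs. All these signs are independent of the odd scores.

The standardized scores and the components of $\mathbf Z$ are then orthonormal, with bounded fourth moments. Moreover,

$$\langle b^*,X\rangle=\sigma_1,\qquad\text{where }b^*=\sum_{j\in\mathcal J}(m\kappa_j)^{-1/2}\phi_j .$$

*Hypotheses.* Take $A=\sigma_1$ for the bound on $\mathcal M_b$, and $A=Z_p$ for the bound on $\mathcal M_\theta$. Under $P_\pm$, let $Y-S$ have conditional distribution function $F_{\pm A}$ given $(X,\mathbf Z)$. The conditional $\tau$th quantile of $Y$ is exactly $S+\bar x\pm\delta A$, so (2.1) holds.

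If $A=Z_p$, the two values of $\boldsymbol\theta_0$ are $2\delta$ apart. If $A=\sigma_1$, the slopes are $b^\circ\pm\delta b^*$, and their squared distance is at least $4\delta^2m^\alpha\ge cT^{-2(s+1)\nu}$. For $j\in\mathcal J$, we have $\delta(m\kappa_j)^{-1/2}\le Cc_1m^{-\beta}$. Thus (A4) holds for small $c_1$, and (A2), (A3) and (A5) hold for large $C_0$.

*Distance between the hypotheses.* Let $\mathcal G$ be generated by $\mathbf Z$, all the $W^r$, and the even scores of $X$. These variables have the same law under $P_+$ and $P_-$. The conditional densities of $Y$ given $\mathcal G$ differ at $y$ by

$$2c_1T^{-s}\big|\mathrm E[\Omega'\{T(y-S)\}\mid\mathcal G]\big| .$$

By independence, conditioning $S$ on $\mathcal G$ is the same as conditioning it on the odd scores of the $W^r$. Fourier inversion of $\Omega'$ therefore bounds the expectation of this difference by $C\sup_{|t|\ge T}\Lambda(t)\le Cn^{-3}$.

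Integrate over $|y|\le n$, and use $P_\pm(|Y|>n)\le Cn^{-2}$ elsewhere. The total variation distance is at most $Cn^{-2}$ for one subject, and at most $C/n\le1/2$ for the sample. By Le Cam's two-point inequality (Tsybakov (2009), Chapter 2), every estimator then has risk at least $1/16$ of the squared parameter distance under one of the two hypotheses. ∎

Below, $\tilde g$ denotes the unitary Fourier transform of $g$.

**Lemma 6.** *Let $g_*$ and $g$ have unit norm in $L_2(\mathbb R)$. Let $V_0,\dots,V_R$ be independent, where $V_0$ has density $|g_*|^2$ and the others have density $|g|^2$. Let $\xi_0,\dots,\xi_R$ be independent, where $\xi_0$ has density $|\tilde g_*|^2$ and the others have density $|\tilde g|^2$. Then*

$$\mathrm E\big|\mathrm E(e^{\mathrm itV_0}\mid V_0+V_1,\dots,V_0+V_R)\big|\le2P\Big(\Big|\xi_0-\sum_{r=1}^R\xi_r\Big|\ge\frac{|t|}2\Big)^{1/2}.$$

*Proof.* Put $G(x,\mathbf y)=g_*(x)\prod_rg(y_r-x)$, and let $G_1$ be its unitary Fourier transform in $x$. By Plancherel's theorem, the left side equals

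$$\int\Big|\int e^{\mathrm itx}|G(x,\mathbf y)|^2dx\Big|\,d\mathbf y\le\iint|G_1(\xi-t,\mathbf y)|\,|G_1(\xi,\mathbf y)|\,d\xi\,d\mathbf y .$$

At least one of $|\xi|$ and $|\xi-t|$ is no smaller than $|t|/2$. Since $\|G_1\|=1$, the Cauchy–Schwarz inequality bounds the last integral by $2(\iint_{|\xi|\ge|t|/2}|G_1|^2)^{1/2}$.

The Fourier transform of $G$ in all variables is $\tilde g_*(\xi+\sum_r\xi_r)\prod_r\tilde g(\xi_r)$. Applying Plancherel's theorem in $\mathbf y$ identifies $\iint_{|\xi|\ge|t|/2}|G_1|^2$ with the stated probability. ∎

### S2. Proofs of the main results

**Proof of Theorem 1.** The estimator and the parameter are bounded, so we may assume that $T_n\ge T_0$. On $\mathcal E$, compare (3.5) with (3.1) at $T=\hat T$:

- The linear terms differ by at most $C\eta$, by Lemma 1.
- The integral over $(0,\eta)$ is at most $\eta\,\mathrm Ee(\gamma)^2/2\le C\eta$.
- The remaining integrals differ by at most $C\eta^4\int_\eta^\infty t^{-2}dt=C\eta^3$, by Lemma 2.

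Hence $\max_{\hat\Gamma}|\hat L+c_{\hat T}-L_{\hat T}|\le C\eta$.

By Lemma 1, there are $\gamma^*\in\hat\Gamma$ within $C\eta^3$ of $\gamma_0$, and $\tilde\gamma\in\Gamma$ within $C\eta^3$ of $\hat\gamma$. The function $L_T$ is Lipschitz in $\gamma$, uniformly in $T$. Thus $\hat L(\hat\gamma)\le\hat L(\gamma^*)$ implies $L_{\hat T}(\tilde\gamma)-L_{\hat T}(\gamma_0)\le C\eta$. Since $\hat T\ge T_n$, Lemma 3 gives

$$d(\tilde\gamma)^2\le C\{T_n^{-2(s+1)}+\eta\},\qquad\|\tilde b-b_0\|^2\le C\{T_n^{-2(s+1)}+\eta\}^\nu .$$

These bounds pass to $\hat\gamma$, because $\|\hat\gamma-\tilde\gamma\|\le C\eta^3$. The complement of $\mathcal E$ contributes at most $C\eta$ to each risk. ∎

**Proof of Theorem 2.** Let $q'=q/(q-1)$, with $q'=1$ when $q=\infty$. Define $\psi(u)=u^2$ on $[0,1]$. For $u>1$, let $\psi(u)=u^{q'}$ if $q>1$, and $\psi(u)=e^{u-1}$ if $q=1$. Then $\psi(u)/u$ is nondecreasing, and

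$$\psi(T_{n,q}/R)=\log n/R .$$

*Upper bounds.* Let $b\in\mathcal B$ and $V=-\langle b,U\rangle$. Since $\mathrm EV=0$ and $\mathrm EV^2\le C$, there is a constant $u_0>0$ such that $-\log a_b(u)\le-2\log|\chi_b(u/2)|\le Cu^2$ for $u\le u_0$.

Now let $u>u_0$. If $q>1$, then $\log\mathrm Ee^{yV}\le C(1+y^{q'})$, by Young's inequality or, for $q=\infty$, by boundedness. Lemma 4 with $y=u$ gives $-\log a_b(u)\le Cu^{q'}$. If $q=1$, Lemma 4 with a small constant $y$ gives $-\log a_b(u)\le Ce^{Cu}$. In every case, there is a constant $C_1$ such that

$$-\log a_b(u)\le\psi(C_1u)\qquad\text{for all }u\ge0 .$$

For $u\le c_1T_{n,q}/R$ with $c_1$ small, we get $-k\log a_b(u)\le C_1c_1\log n\le\log\{1/(2\eta)\}$. Also, $T_{n,q}\le R^{1/2}\log n$, so the restriction on $R$ gives $T_{n,q}^{2(s+1)}\le1/\eta$. Since $k\ge R/3$, it follows that $T_n\ge cT_{n,q}$. Theorem 1 now gives the upper bounds.

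*Lower bounds.* Take $b^\circ=B\phi_1$ and $U=U_1\phi_1$, where $U_1$ has density $|g|^2$. Let $\xi_1,\dots,\xi_R$ be i.i.d. with density $|\tilde g|^2$. We will choose $g$ so that the error law belongs to the class and

$$P\Big(\Big|\sum_{r=1}^R\xi_r\Big|\ge CT_{n,q}\Big)\le Cn^{-6}. \tag{S.3}$$

This suffices. In Lemma 6 with $g_*=g_0$, the variable $\xi_0$ is bounded, and $T_{n,q}\ge1$. Hence $\Lambda(t)\le Cn^{-3}$ for $|t|\ge C'T_{n,q}$, and Lemma 5 applies. Both of its hypotheses use the same error law, so knowing that law does not help.

For $1<q<\infty$, there is a nonzero function $g$ with

$$|g(x)|\le Ce^{-c|x|^q},\qquad|\tilde g(x)|\le Ce^{-c|x|^{q'}}.$$

This is the nontriviality of the Gelfand–Shilov space $S_{1/q}^{1/q'}$ (Gelfand and Shilov (1968), Chapter IV). For $q=1$, take $\tilde g(x)=e^{-\cosh x}$. Shifting the inversion contour by $\pm\mathrm i$ shows that $|g(x)|\le Ce^{-|x|}$.

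In either case, normalize, translate and modulate $g$ so that $|g|^2$ and $|\tilde g|^2$ are densities with mean zero. Then dilate $g$ so that $U$ satisfies (A1) and the tail condition. Let $\bar\psi(u)$ be $u^{q'}$ or $e^{u-1}$, respectively, on all of $[0,\infty)$. This function is convex and increasing, and $\mathrm E\exp\{\bar\psi(c_2|\xi_1|)\}\le e^{C_2}$ for some constants $c_2,C_2>0$.

If $R\ge\log n$, the $\xi_r$ are centered and subexponential, so Bernstein's inequality gives (S.3) with $T_{n,q}=(R\log n)^{1/2}$.

If $R<\log n$, suppose that $c_2|\sum_r\xi_r|\ge(C_2+6)T_{n,q}$. Convexity and the monotonicity of $\psi(u)/u$ imply

$$\sum_r\bar\psi(c_2|\xi_r|)\ge R\,\psi\{(C_2+6)T_{n,q}/R\}\ge(C_2+6)\log n .$$

By Markov's inequality, this has probability at most $e^{C_2R}n^{-C_2-6}\le n^{-6}$, which proves (S.3).

Finally, let $q=\infty$. Put $l=\lceil3\log n\rceil$, and take $\tilde g(x)$ proportional to $\{\sin(x/l)/(x/l)\}^l$. Then $g$ is even and supported in $[-1,1]$. The function $\{\sin(x/l)/(x/l)\}^{2l}$ has integral at least one over $[-1,1]$, and is bounded by $(l/|x|)^{2l}$. Hence $P(|\xi_1|\ge el)\le Ce^{-2l}\le Cn^{-6}$. A union bound gives (S.3) for fixed $R$. ∎

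**Proof of Remark 2.** For $q<1$, there is a nonzero $g$ with $|g(x)|\le Ce^{-c|x|^q}$ whose Fourier transform has compact support (Ingham (1934)). Normalize, center and dilate it as above. Lemma 6 gives $\Lambda(t)=0$ for $|t|\ge CR$. With $T=CR$, the conditional densities in the proof of Lemma 5 coincide, while the slopes differ. ∎

**Proof of Proposition 1.** Let $\hat K_u=K_u$ if $R=1$. Otherwise, let $\hat K_u=\mathrm E_n\{(W^1-W^2)\otimes(W^1-W^2)\}/2$. In Step 1, use $\hat K_x=\mathrm E_n(W^1\otimes W^1)-\hat K_u$. Replace Steps 2 and 3 with the usual Gaussian correction,

$$\hat\Phi_\gamma(t)=\exp\{t^2\langle b,\hat K_ub\rangle/2\}\,\mathrm E_ne^{\mathrm itD^1(\gamma)},\qquad\hat T=c(\log n)^{1/2}.$$

Choose $c$, depending on $B$, $\beta$ and $C_0$, so that $\exp\{\hat T^2\langle b,K_ub\rangle/2\}\le1/\eta$ for all candidate slopes.

Gaussianity gives $\mathrm E\|U\|^4\le3C_0^2$. The proof of Lemma 1 therefore applies with $V=(Y,\mathbf Z,W^1)$, and it also gives $\|\hat K_u-K_u\|\le\eta^{14}$ with probability at least $1-C\eta$. On the resulting event,

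$$|\hat\Phi_\gamma(t)-\Phi_\gamma(t)|\le C(\eta^{12}+\hat T^2\eta^{14})\le C\eta^4,\qquad 0<t\le\hat T .$$

The proof of Theorem 1, with $\hat T$ in place of $T_n$, yields the upper bounds.

For the lower bounds, take $b^\circ=B\phi_1$ and the stated covariance. By independence, $\Lambda$ involves only the first scores. In Lemma 6, take $g$ to be the square root of the standard normal density. Then $\xi_1,\dots,\xi_R$ are Gaussian, so $\Lambda(t)\le Cn^{-3}$ for $|t|\ge C(\log n)^{1/2}$. Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** Put $\lambda=\beta+\alpha_u/2$. For $b\in\mathcal B$, condition (A6) gives

$$-\log a_b(u)\le-2\log|\chi_b(u/2)|\le2\mu\sum_j\log(1+B^2u^2j^{-2\lambda})\le2\mu\int_0^\infty\log(1+B^2u^2x^{-2\lambda})\,dx=Cu^{1/\lambda}.$$

Hence $T_n\ge c(\log n)^\lambda$, and Theorem 1 gives the upper bounds.

For the lower bounds, take $b^\circ=B\sum_{j\text{ odd}}j^{-\beta}\phi_j$. Apply Lemma 6 to each odd score, with $g_*$ the rescaled $g_0$ and $g$ the square root of the density of $U_j$. Then $\mathrm E\xi_0^2\le Cj^\alpha$. For $r\ge1$, we have $\mathrm E\xi_r^2=\int(g')^2=j^{\alpha_u}I_\zeta/4$, where $I_\zeta$ is the Fisher information of $\zeta$. Since $\alpha\le\alpha_u$ and $R$ is fixed, Chebyshev's inequality gives

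$$\mathrm E|\mathrm E(e^{\mathrm ivX_j}\mid W_j^1,\dots,W_j^R)|\le Cj^{\alpha_u/2}/|v| .$$

Taking $v=tBj^{-\beta}$ and using independence across $j$, we obtain

$$\Lambda(t)\le\prod_{j\text{ odd}}\min(1,Cj^\lambda/|t|).$$

For large $|t|$, at least $c|t|^{1/\lambda}$ of these factors are at most $e^{-1}$. Thus $\Lambda(t)\le n^{-3}$ for $|t|\ge C(\log n)^\lambda$. Lemma 5 with $T=C(\log n)^\lambda$ gives the lower bounds. ∎

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *The Annals of Statistics* **49**, 615–649.

Bendory, T., Boumal, N., Ma, C., Zhao, Z. and Singer, A. (2018). Bispectrum inversion with application to multireference alignment. *IEEE Transactions on Signal Processing* **66**, 1037–1050.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

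Chen, X. et al. (2024). Adjusting for bias due to measurement error in functional quantile regression models with error-prone functional and scalar covariates. arXiv:2404.10063.

Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis* **140**, 31–46.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *The Annals of Statistics* **36**, 665–685.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* **28**, 925–932.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19**, 1257–1272.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics* **39**, 338–357.

Firpo, S., Galvao, A. F. and Song, S. (2017). Measurement errors in quantile regression models. *Journal of Econometrics* **198**, 146–164.

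Gelfand, I. M. and Shilov, G. E. (1968). *Generalized Functions, Volume 2.* Academic Press, New York.

Grafakos, L. (2014). *Classical Fourier Analysis.* 3rd Edition. Springer, New York.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

He, X. and Liang, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. *Statistica Sinica* **10**, 129–140.

Hirschman, I. I. (1953). A convexity theorem for certain groups of transformations. *Journal d'Analyse Mathématique* **2**, 209–218.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society* **9**, 29–32.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* **20**, 69–76.

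Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Li, M., Ma, Y. and Wang, L. (2026). Quantile regression with measurement errors. arXiv:2607.00188.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* **65**, 139–165.

Little, A., Sanz-Alonso, D., Sweeney, M. and Yang, R. (2026). Functional multi-target detection via bispectrum inversion. arXiv:2605.31579.

Qin, C., Xue, L., Beyaztas, U., Zoh, R. S., Benden, M., Goldsmith, J. and Tekwe, C. D. (2026). Correcting measurement error and zero inflation in functional covariates for scalar-on-function quantile regression. arXiv:2602.05784.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika* **99**, 405–421.

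Wei, Y. and Carroll, R. J. (2009). Quantile regression with measurement error. *Journal of the American Statistical Association* **104**, 1129–1143.

Zhang, M., Xue, L., Tekwe, C. D., Bai, Y. and Qu, A. (2023). Partially functional linear quantile regression with measurement errors. *Statistica Sinica* **33**, 2257–2280.
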